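# Chain Datalog Is Universal for Parallel Complexity and Monotone Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basic chain Datalog programs express reachability along the words of a context-free language. We ask which of them can be evaluated in parallel, and which have shallow provenance circuits.

For every problem $X$ in $\mathsf P$, we construct a chain program whose evaluation is equivalent, under $\mathsf{NL}$ reductions, to deciding a disjunction of instances of $X$. Hence, unless $\mathsf{NC}=\mathsf P$, the dichotomy that Afrati and Papadimitriou proved for one recursive rule does not extend to all chain programs.

For every family of functions with uniform polynomial-size monotone circuits, we construct a chain program whose optimal provenance depth is the optimal monotone depth of the family, up to a polynomial change of input size and an additive $O(\log^2 n)$. This holds over every absorptive semiring that satisfies an identity $a^k=a^{k+1}$, including the Boolean semiring. Such an identity also decides whether having small proof trees is sufficient or necessary for low depth. Finally, for every rational $\alpha\ge2$, some chain program has optimal depth $\Theta(\log^\alpha n)$ over all nontrivial absorptive semirings.

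## 1 Introduction

In this work, we study the parallel complexity of *basic chain Datalog*. A program in this fragment corresponds to a context-free language $L$. It derives $T(s,t)$ when an edge-labeled graph has a walk from $s$ to $t$ that spells a word of $L$. The provenance of this fact is the sum, over all such walks, of the product of their edge variables. The least depth of a circuit for this sum measures how well provenance can be computed in parallel.

Several results suggest that chain programs fall into a few classes. Ullman and Van Gelder [21] showed that a program is in $\mathsf{NC}$ if every derivable fact has a proof tree of polynomial size, and that some chain programs are $\mathsf P$-complete. Afrati and Papadimitriou [1] proved that a chain program with a single recursive rule is either in $\mathsf{NC}$ or $\mathsf P$-complete. Recently, Fan, Koutris and Roy [7] studied provenance depth over absorptive semirings. On graphs with $n$ vertices, finite languages have depth $O(\log n)$ and infinite languages need depth $\Omega(\log^2 n)$. The latter bound is attained when all tight proof trees have polynomial size. This leaves the following question:

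> *Which parallel complexities and provenance depths can a chain program have, and does the size of its proof trees tell us which one it has?*

We show that chain programs are as varied as polynomial-time computation itself.

***Our Contributions.*** We prove the following results.

- **Parallel complexity (Section 5).** Up to $\mathsf{NL}$ reductions, the evaluation problems of chain programs are exactly the problems "is one of $x_1,\dots,x_r$ in $X$?" with $X\in\mathsf P$. Each class $\mathsf{AC}^i$ with $i\geq 1$ therefore has a complete chain program. If $\mathsf{NC}\ne\mathsf P$, some chain program is neither in $\mathsf{NC}$ nor $\mathsf P$-complete.

- **Provenance depth (Section 6.1).** Call an absorptive semiring *potent* if it satisfies an identity $a^k=a^{k+1}$. Over potent semirings, chain programs realize the monotone depth of every family of functions with uniform polynomial-size monotone circuits. The match is up to a polynomial change of input size and an additive $O(\log^2 n)$. In the same sense, over $\otimes$-idempotent absorptive semirings, every Datalog program has the depth of a chain program.

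- **No gap above $\log^2 n$ (Section 6.2).** Over every nontrivial absorptive semiring, chain programs realize the depths $\Theta(\log^\alpha n)$ for all rational $\alpha\ge2$, as well as depths such as $\Theta(\log^2 n\log\log n)$.

- **The role of proof trees (Section 6.3).** Over potent semirings, polynomial-size smallest proof trees give depth $O(\log^2 n)$, but this depth is also possible with exponential ones. Over all other absorptive semirings, polylogarithmic depth forces quasi-polynomial smallest proof trees, but a program with cubic ones can need depth $n^{\Omega(1)}$.

All our programs come from one construction (Section 4). Its language is the union of an *evaluator* and a linear language of *errors*. The evaluator can evaluate any circuit whose description is repeated often enough. A graph with an erroneous walk is accepted for that reason, which is cheap to detect. In any other graph, each walk from $s$ to $t$ repeats the description of one circuit from a prescribed family. The error language thus removes all the hardness of the evaluator except the part we choose to keep.

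## 2 Preliminaries

### 2.1 Semirings

All semirings $\mathbb S$ in this paper are commutative, satisfy $\mathbf 0\neq\mathbf 1$, and are *absorptive*: $\mathbf 1\oplus a=\mathbf 1$. We write $ab$ for $a\otimes b$, and $a\le b$ for $a\oplus b=b$. In this order, $\oplus$ is the least upper bound, both operations are monotone, and $ab\le a$. The elements $\mathbf 0,\mathbf 1$ form a copy of the Boolean semiring $\mathbb B$.

We call $\mathbb S$ *$k$-potent* if $a^k=a^{k+1}$ for all $a$, and *potent* if it is $k$-potent for some $k\ge1$. Finite semirings and $\otimes$-idempotent semirings are potent. The tropical semiring $\mathbb T=(\mathbb N\cup\{\infty\},\min,+)$ is not.

### 2.2 Chain Programs and Their Provenance

Basic chain programs correspond to context-free languages $L\subseteq\Sigma^+$ [7, 21]. An input is a directed graph with edge labels in $\Sigma$. An *$L$-walk* is a walk whose label is in $L$. The evaluation problem $\mathrm{Reach}(L)$ asks whether a given graph has an $L$-walk from a given $s$ to a given $t$.

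For provenance, take the vertex set $[n]$ and one variable for each of the $|\Sigma|n^2$ possible edges. The *weight* $\mathrm{wt}(\pi)$ of a walk is the product of its edge variables, with multiplicity. For any $K\subseteq\Sigma^*$, define the $n\times n$ matrix
$$M_K(s,t)=\bigoplus\{\mathrm{wt}(\pi):\pi\text{ is a }K\text{-walk from }s\text{ to }t\}.$$
By Dickson's lemma, only finitely many of these monomials are minimal under divisibility. They absorb the others, so the sum is well defined. We have
$$M_{K\cup K'}=M_K\oplus M_{K'},\qquad M_{KK'}=M_KM_{K'},\qquad M_{K^*}=(I\oplus M_K)^n. \tag{1}$$
The last identity holds because deleting a closed subwalk cannot decrease the weight. The provenance of the target fact $T(s,t)$ is $M_L(s,t)$.

Circuits have $\oplus$- and $\otimes$-gates of fan-in two and the constants $\mathbf 0,\mathbf 1$. Let $D_L^{\mathbb S}(n)$ be the least depth in which every entry of $M_L$ can be computed over $\mathbb S$. Smaller inputs are obtained by setting variables to $\mathbf 0$, so this function is nondecreasing. Restricting all values to $\mathbf 0,\mathbf 1$ shows that $D_L^{\mathbb S}\ge D_L^{\mathbb B}$.

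For a general Datalog program $\Pi$, we define $D_\Pi^{\mathbb S}(n)$ in the same way, using all facts over $[n]$ and the constants of $\Pi$.

### 2.3 Smallest Proof Trees

The *rational index* $\rho_L(n)$ is the largest length of a shortest $L$-walk from $s$ to $t$, over all graphs with at most $n$ vertices in which such a walk exists [3]. It is the worst-case number of leaves of a smallest proof tree.

The polynomial fringe property of [21] says that $\rho_L$ is polynomially bounded. The property of the same name in [7] is stronger. It bounds all *tight* proof trees, which are those that repeat no fact along a branch.

## 3 Known Bounds

We collect here the results that we will use.

A product of two $n\times n$ matrices has circuits of polynomial size and depth $O(\log n)$. A product of polynomially many, and hence the star in (1), has depth $O(\log^2 n)$.

The *linear* languages are those accepted by pushdown automata that never push after they have started to pop [10]. They include the regular languages. They are closed under union, and under intersection and concatenation with regular languages.

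**Proposition 3.1** ([3, 20] and [7, Corollary 6.3]). *If $L$ is linear, then $\mathrm{Reach}(L)\in\mathsf{NL}$, $\rho_L(n)=O(n^2)$, and $M_L$ has circuits of polynomial size and depth $O(\log^2 n)$ over every $\mathbb S$.*

The next circuit is the one in the proof of [7, Theorem 6.2], stopped after $O(\log B)$ stages.

**Theorem 3.2** (Ullman and Van Gelder [21]; Fan, Koutris and Roy [7]). *Let $L$ be context-free. For all $s,t\in[n]$ and $B\ge2$, some circuit of depth $O(\log n\log B)$ computes a sum of weights of $L$-walks from $s$ to $t$ that includes all such walks of length at most $B$.*

The *generation problem* has Boolean variables $z_{ijl}$ for $i,j,l\in[N]$. The point $1$ is generated, and $l$ is generated whenever $i$ and $j$ are generated and $z_{ijl}$ is true. An assignment *contains a pyramid of height $h$* if there are points $p_{r,i}$, for $1\le i\le r\le h$, such that it makes all of the following triples true:
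$$(1,1,p_{h,i}),\qquad (p_{r+1,i},p_{r+1,i+1},p_{r,i})\ \text{ for } r<h,\qquad (p_{1,1},p_{1,1},N).$$

**Theorem 3.3** (Raz and McKenzie [19]). *There is $\delta>0$ such that the following holds for $h\le N^\delta$. A monotone circuit that accepts all assignments containing a pyramid of height $h$, and rejects all assignments that do not generate $N$, has depth $\Omega(h\log N)$.*

Generation is expressible in Datalog, so this theorem already supplies the polynomial depth lower bound sought in the conclusion of [7].

## 4 From Circuit Families to Chain Programs

In this section, we associate a context-free language with any uniform family of monotone circuits.

### 4.1 Rule Systems

**Definition 4.1.** A *rule system* $R$ is a finite set of *rules* $(g,g',g'')$ of positive integers, with $g$ odd, such that the arcs $g\to g'$ and $g\to g''$ form an acyclic graph. Its *height* is the length of a longest path in this graph. Odd numbers are *gates*, and the even numbers that occur in $R$ are its *inputs*.

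A *derivation* of an input is a single leaf labeled by it. A derivation of a gate $g$ is a tree with a rule $(g,g',g'')$ at the root and derivations of $g'$ and $g''$ as its subtrees.

The polynomial $P_R$ is the sum, over all derivations of gate $1$, of the product of the variables $z_i$ at the leaves. Over $\mathbb B$ it defines a monotone function $f_R$, which we apply to sets of true inputs. A monotone circuit without the constant $\mathbf 1$ can be written as a rule system. An AND gate becomes one rule, and an OR gate becomes the two rules $(g,g',g')$ and $(g,g'',g'')$.

We encode a rule, and an even number $i$, by the *tokens*
$$\langle g,g',g''\rangle=[\,\mathtt a^{g}\,\mathtt b^{g''}\mathtt c^{g'}\,],\qquad \langle i\rangle=[\,\mathtt a^i\,].$$
The word $\mathrm{code}(R)$ lists the rule tokens of $R$.

Tokens act on lists of numbers. The rule token $\langle g,g',g''\rangle$ replaces a leading $g$ by $g',g''$. The leaf token $\langle i\rangle$ removes a leading $i$. The token sequences that turn the list $(1)$ into the empty list are exactly the preorder listings of derivations of $1$.

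**Example 4.2.** For $R=\{(1,3,3),(3,2,4),(3,6,6)\}$ we have $P_R=(z_2z_4\oplus z_6^2)^2$. The sequence $\langle1,3,3\rangle\langle3,2,4\rangle\langle2\rangle\langle4\rangle\langle3,6,6\rangle\langle6\rangle\langle6\rangle$ empties the list $(1)$. It lists a derivation with monomial $z_2z_4z_6^2$.

A *generator* is a deterministic polynomial-time Turing machine that maps each string $x$ to the code of a rule system $R_x$. The next lemma is the classical construction of invalid computations [2, 13].

**Lemma 4.3.** *For every generator there are an alphabet $\Delta$ and words $u_x\in\Delta^*$ such that:*

1. *$u_x=\mathrm{hist}(x)\,\mathrm{code}(R_x)$, where $\mathrm{hist}(x)$ contains no token letters;*
2. *$|x|<|u_x|\le\mathrm{poly}(|x|)$, and $x$ can be recovered from $u_x$ in logarithmic space;*
3. *the complement of $\{u_x\}_x$ in $\Delta^*$ is linear;*
4. *if the generator uses logarithmic space, then $x\mapsto u_x$ is computable in logarithmic space.*

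*Proof.* Let $\mathrm{hist}(x)$ list the configurations $C_0,\dots,C_T$ of the generator on $x$, with separators, over fresh letters. The word $C_i$ consists of the state and the first $|x|+i+2$ cells of all tapes, written on parallel tracks with the heads marked. This gives (1) and (2). For (4), any symbol of any $C_i$ can be found by running the generator again.

For (3), a finite automaton checks the format, that $C_0$ is initial, and that exactly the last configuration is halting. A word that passes these checks fails to be some $u_x$ only if some $C_{i+1}$ is not the successor of $C_i$, or the final code differs from the output track of $C_T$.

The successor of $C_i$ is one symbol longer than $C_i$. Its $j$-th symbol is determined by the state, the scanned symbols, and symbols $j-1,j,j+1$ of $C_i$. An automaton can therefore guess a wrong position, push a counter while reading $C_i$, and pop it while reading $C_{i+1}$. Wrong lengths and a wrong final code are detected in the same way. None of these tests pushes after popping. ∎

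### 4.2 The Language

Fix a generator and a nonempty regular set $\Lambda$ of leaf tokens. Let $\Sigma=\Delta\cup\{\diamond,\#\}$. A *round* for $x$ is a word in
$$W_x=u_x\diamond\Lambda\,\#.$$
We call $u_x$ the *block* of the round. A round contains all the rules of $R_x$ and one leaf token. Define
$$\mathrm{Err}=\Sigma^+\setminus\bigcup_xW_x^+.$$
Let $\mathrm{Eval}$ consist of the words in which one can select token occurrences, from left to right and with a $\#$ between any two, that empty the list $(1)$. Our language is
$$L=\mathrm{Err}\cup\mathrm{Eval}.$$

To describe its words without errors, let $W_{x,i}$ be the set of rounds for $x$ with leaf token $\langle i\rangle$. For the inputs $i$ and gates $g$ of $R_x$, put
$$K_{x,i}=W_x^*\,W_{x,i}\,W_x^*,\qquad K_{x,g}=\bigcup_{(g,g',g'')\in R_x}W_x^+\,K_{x,g'}\,K_{x,g''}. \tag{2}$$
We write $K_x$ for $K_{x,1}$.

**Lemma 4.4.** *The language $\mathrm{Err}$ is linear, $L$ is context-free, and $L=\mathrm{Err}\cup\bigcup_xK_x$.*

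*Proof.* A nonempty word is in $\mathrm{Err}$ exactly when one of the following holds:

- it is outside the regular language $(\Delta^*\diamond\Lambda\#)^+$;
- its first block is not of the form $u_x$;
- two consecutive blocks differ.

The second condition is linear by Lemma 4.3. The third is linear by the same comparison of positions or lengths.

A pushdown automaton accepts $\mathrm{Eval}$ by storing the list in unary, with the leading entry on top. On a selected rule token it pops $g$, pushes $g''$, and then pushes $g'$. On a selected leaf token it pops $i$. Hence $L$ is context-free.

In a word of $W_x^+$, each round can supply any one rule of $R_x$ or its own leaf token. By induction, $K_{x,g}$ is the set of words of $W_x^+$ in which the preorder listing of a derivation of $g$ can be selected. Thus $\mathrm{Eval}\cap W_x^+=K_x$. ∎

The proof also shows that each $K_{x,g}$ is closed under inserting further rounds for $x$.

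### 4.3 Upper and Lower Bounds for the Language

**Lemma 4.5.** *On the vertex set $[n]$ and over every $\mathbb S$,*
$$M_L=M_{\mathrm{Err}}\oplus\bigoplus_{x:\,|u_x|<n}M_{K_x}.$$
*If $|u_x|<n$, then $M_{W_x^*}$ and the matrices $M_{K_{x,i}}$ for inputs $i$ have circuits of depth $O(\log^2n)$. If moreover $R_x$ has height $H$, then $M_{K_x}$ has circuits of depth $O(\log^2n+H\log n)$. All these circuits have polynomial size.*

*Proof.* Consider a $K_x$-walk with $|u_x|\ge n$. It has at least three rounds, and it repeats a vertex while spelling its first block. Delete the closed subwalk between the repetitions. The first block is now shorter than the second, so the result is an $\mathrm{Err}$-walk. Its weight is at least that of the original walk. This proves the identity.

If $|u_x|<n$, then $R_x$ has fewer than $n$ rules and mentions only numbers below $n$. Hence $M_{W_x}$ and $M_{W_{x,i}}$ are products of $O(n)$ matrices, each of which is $M_\Lambda$ or the matrix of a letter. By (1) and Proposition 3.1, we obtain $M_{W_x^*}$, $M_{W_x^+}$ and $M_{K_{x,i}}$ in depth $O(\log^2n)$. Each level of the recursion (2) adds depth $O(\log n)$. ∎

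**Lemma 4.6.** *Suppose that $\Lambda$ contains all leaf tokens. For every $x$, the polynomial $P_{R_x}$ is obtained over every $\mathbb S$ from an entry of $M_L$ on $O(|u_x|^2)$ vertices, by substituting variables and the constants $\mathbf 0,\mathbf 1$.*

*Proof.* Let $i_0$ be the least positive even number that is not an input of $R_x$. Take a vertex $p$. For $i=i_0$ and for each input $i$, attach to $p$ a separate cycle that spells $u_x\diamond\langle i\rangle\#$. For each input $i$, give the first edge of its cycle the value $z_i$. Give all other cycle edges the value $\mathbf 1$, and all remaining edges the value $\mathbf 0$.

Every nonempty walk from $p$ to $p$ spells a word of $W_x^+$. If this word is in $L$, it contains the leaves of a derivation in distinct rounds. The weight of the walk is then at most the monomial of that derivation. Conversely, the monomial of every derivation is attained by using the cycle $i_0$ for its rule nodes. Thus $M_L(p,p)=P_{R_x}$. ∎

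## 5 The Parallel Complexity of Chain Programs

For a language $X$, let $\mathrm{OR}(X)$ be the set of lists $(x_1,\dots,x_r)$ in which some $x_i$ is in $X$. An *$\mathsf{NL}$ reduction* is a many-one reduction computed in logarithmic space with an $\mathsf{NL}$ oracle. Such reductions are computable in $\mathsf{AC}^1\subseteq\mathsf{NC}^2$. Circuit classes in this section are logspace-uniform.

**Theorem 5.1.** *For every nonempty $X\in\mathsf P$ there is a basic chain program, with language $L$, such that:*

1. *$\mathrm{OR}(X)$ reduces to $\mathrm{Reach}(L)$ in logarithmic space;*
2. *$\mathrm{Reach}(L)$ reduces to $\mathrm{OR}(X)$ by an $\mathsf{NL}$ reduction.*

*Proof.* The standard tableau construction gives logspace-uniform layered circuits for $X$. The first layer consists of literals. Every other gate is an AND or OR of two gates in the preceding layer.

Given $x$, write the circuit for length $|x|$ as a rule system $R_x$ with output gate $1$. A literal gate $g$ receives the rule $(g,2,2)$ if it is true on $x$, and no rule otherwise. This defines a logspace generator, and gate $1$ has a derivation exactly when $x\in X$. If the circuit has $H$ layers, every derivation of $1$ is a complete binary tree with
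$$\kappa(x)=2^{H+1}-1\ge3$$
nodes.

Apply Section 4 with $\Lambda=\{\langle2\rangle\}$. There is now a single round $w_x$ for each $x$, and Lemma 4.4 gives
$$L=\mathrm{Err}\ \cup\ \{w_x^{\,j}:x\in X,\ j\ge\kappa(x)\}. \tag{3}$$

*The first reduction.* Given $(x_1,\dots,x_r)$, create vertices $s,t,p_1,\dots,p_r$. For each $i$, add three paths on fresh inner vertices, each spelling $w_{x_i}$. They lead from $s$ to $p_i$, from $p_i$ to itself, and from $p_i$ to $t$. This takes logarithmic space by Lemma 4.3.

The walks from $s$ to $t$ spell exactly the words $w_{x_i}^{\,j}$ with $j\ge2$. By (3), one of these is in $L$ exactly when some $x_i$ is in $X$.

*The second reduction.* Let the input graph have $n$ vertices. We first test, by Proposition 3.1, whether it has an $\mathrm{Err}$-walk from $s$ to $t$. If so, we output a fixed member of $X$. Otherwise, every nonempty walk from $s$ to $t$ spells a power of some $w_x$.

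Call a walk from $s$ *initial* if its label contains exactly one $\#$, at the end. Call $p$ a *checkpoint* if an initial walk ends at $p$ and a nonempty walk leads from $p$ to $t$.

Let $w$ and $v$ be the labels of two such walks. Since $wv$ is a power of some $w_x$, we have $w=w_x$, and $v$ is a positive power of $w$. In particular, $v$ determines $w$. So all initial walks to $p$ have the same label $w_{x(p)}$, and all nonempty walks from $p$ to $t$ spell powers of it.

A shortest initial walk to $p$ has at most $n$ edges. We can therefore find the length and each letter of $w_{x(p)}$ by $\mathsf{NL}$ queries, and recover $x(p)$.

Keep the checkpoint $p$ if some walk from $p$ to $t$ has at least $\min\{\kappa(x(p))-1,\,n\}$ letters $\#$. This is another $\mathsf{NL}$ query. Output the list of the strings $x(p)$ for all kept checkpoints.

By (3), it remains to show that $x$ is on this list exactly when some walk from $s$ to $t$ spells $w_x^{\,j}$ with $j\ge\kappa(x)$. Given such a walk, the vertex after its first round is a kept checkpoint with string $x$.

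Conversely, let $p$ be kept. If its walk to $t$ has at least $\kappa(x(p))-1$ rounds, we are done. Otherwise, that walk has at least $n$ rounds, so two of its round boundaries are at the same vertex. Repeating the part between them gives arbitrarily many rounds. ∎

The disjunction is inherent. For any $L$, we can reduce $\mathrm{OR}(\mathrm{Reach}(L))$ to $\mathrm{Reach}(L)$. Take the disjoint union of the graphs, add a new source that copies the outgoing edges of all the sources, and then add a new target that copies the incoming edges of all the targets. Since $\mathrm{Reach}(L)\in\mathsf P$, Theorem 5.1 describes all evaluation problems of chain programs up to $\mathsf{NL}$ reductions, with $X=\emptyset$ corresponding to $L=\emptyset$.

**Corollary 5.2.** *Let $\mathcal C\subseteq\mathsf P$ be closed under $\mathrm{OR}$ and under $\mathsf{NL}$ reductions. If $\mathcal C$ has a complete problem under logspace reductions, then it has a complete basic chain program. This applies to $\mathsf{AC}^i$ for every $i\ge1$.*

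*Proof.* Apply Theorem 5.1 to the complete problem. ∎

**Corollary 5.3.** *If $\mathsf{NC}\ne\mathsf P$, then some basic chain program is neither in $\mathsf{NC}$ nor $\mathsf P$-complete under many-one $\mathsf{NC}$ reductions.*

*Proof.* By Theorem 5.1, it suffices to find $X\in\mathsf P\setminus\mathsf{NC}$ such that $\mathrm{OR}(X)$ is not $\mathsf P$-complete. We use Ladner's delayed diagonalization [17].

Fix a $\mathsf P$-complete set $Y$ and effective enumerations of the $\mathsf{NC}$ languages and functions. Let $X=\{x\in Y:r(|x|)\text{ is even}\}$, where $r$ is a nondecreasing stage function computed in polynomial time by a time-bounded search.

- Stage $2i$ ends when the search finds an input on which $X$ differs from the $i$-th $\mathsf{NC}$ language.
- Stage $2i+1$ ends when it finds an input on which the $i$-th $\mathsf{NC}$ function fails to reduce $Y$ to $\mathrm{OR}(X)$.

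If an even stage never ends, then $Y$ differs finitely from an $\mathsf{NC}$ language. If an odd stage never ends, then $X$ is finite and $Y$ reduces to $\mathrm{OR}(X)$. Either case gives $\mathsf{NC}=\mathsf P$. So every stage ends. ∎

**Example 5.4.** There is a fixed chain program that is in $\mathsf{NC}$ if and only if coprimality of binary integers is in $\mathsf{NC}$. The same holds with any other polynomial-time problem in place of coprimality.

## 6 Circuit Depth for Chain Programs

We now turn to provenance, where all our results are unconditional. Throughout this section, $\Lambda$ is the set of all leaf tokens and generators have unary inputs $x=1^N$. We use $N$ as a subscript in place of $x$, and take $R_0=\emptyset$. The sum in Lemma 4.5 then ranges over values $N<n$.

### 6.1 Universality over Potent Semirings

A sequence $f=(f_N)_{N\ge1}$ of Boolean functions is a *uniform monotone family* if some algorithm prints a monotone circuit for $f_N$ in time polynomial in $N$. Let $d_f(N)$ be the largest optimal monotone depth among $f_1,\dots,f_N$. The printed circuits need not have optimal depth, and the optimal circuits need not be uniform or small.

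**Theorem 6.1.** *For every uniform monotone family $f$ there are a basic chain program, with language $L$, and a constant $c$ such that, for $n\ge2$:*

1. *$d_f(n)\le D_L^{\mathbb S}(n^c)$ over every $\mathbb S$;*
2. *$D_L^{\mathbb S}(n)\le d_f(n)+O(\log^2n)$ over every potent $\mathbb S$.*

*The hidden constant depends on $L$ and $\mathbb S$.*

The difficulty is in the upper bound. A graph may offer different inputs to different parts of a derivation. It could then expose internal gates of the printed circuit, and these may be much harder than $f_N$. We prevent this by demanding exponentially many evaluations in a row, so that one of them must take place within a closed walk.

*Proof.* In the printed circuit for $f_N$, replace the constant $\mathbf 1$ by a fresh variable $z$, and take the AND of the output with $z$. Write the result as a rule system $R'_N$ for $z\wedge f_N$.

Put $q=N+|R'_N|$. Add $2q$ to every gate number, so that the output becomes $o=2q+1$. Then add the rules
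$$(2j-1,\ 2j+1,\ 2j+1),\qquad j=1,\dots,q.$$
The resulting system $R_N$ still has Boolean function $z\wedge f_N$, and its height is at most $2q$. Let $L$ be the language of this generator. Part (1) follows from Lemma 4.6, by setting $z=\mathbf 1$ and restricting to Boolean values.

For part (2), let $\mathbb S$ be $k$-potent. By Lemma 4.5 and Proposition 3.1, it suffices to compute $M_{K_N}(s,t)$ in depth $d_f(n)+O(\log^2n)$ for each $N$ with $|u_N|<n$.

If $2^q<k|\Sigma|n^3$, then $R_N$ has height $O(\log n)$, and Lemma 4.5 gives the bound. So assume that $2^q\ge k|\Sigma|n^3$. For each vertex $p$ and input $i$, put
$$A=M_{W_N^*},\qquad y_i(p)=M_{K_{N,i}}(p,p).$$
We claim that
$$M_{K_N}(s,t)=\bigoplus_{p\in[n]}A(s,p)\otimes\Bigl(\ \bigoplus_{Z:\,f_{R_N}(Z)=1}\ \bigotimes_{i\in Z}y_i(p)^k\Bigr)\otimes A(p,t). \tag{4}$$

*The right side is at most the left side.* Fix $p$ and a set $Z$ with $f_{R_N}(Z)=1$. Take a derivation of $1$ with all leaves in $Z$, and let $r\ge k$ be at least its number of nodes.

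A word of $W_N^*\bigl(\prod_{i\in Z}K_{N,i}\bigr)^rW_N^*$ has $r$ consecutive stretches, each offering every rule and every leaf in $Z$. It therefore belongs to $K_N$. By (1),
$$M_{K_N}(s,t)\ \ge\ A(s,p)\otimes\bigotimes_{i\in Z}y_i(p)^r\otimes A(p,t).$$
Since $y_i(p)^r=y_i(p)^k$, this is the term of (4) for $p$ and $Z$.

*The left side is at most the right side.* Let $\pi$ be a $K_N$-walk from $s$ to $t$. The added rules give $K_{N,2j-1}\subseteq (K_{N,2j+1})^2$. We can therefore cut $\pi$ into $2^q$ pieces with labels in $K_{N,o}$.

Call an edge of $\pi$ *rare* if $\pi$ uses it fewer than $k$ times. Let $b$ be the number of pieces that contain a rare edge, so $b\le(k-1)|\Sigma|n^2$. There must be $n$ consecutive pieces without rare edges. Otherwise the number of pieces would be at most
$$b+(b+1)(n-1)<k|\Sigma|n^3\le2^q.$$

Two of the $n+1$ boundaries of these pieces are at the same vertex $p$. Hence $\pi=\pi_1\gamma\pi_2$, where $\gamma$ is a closed walk at $p$ that consists of one or more pieces and has no rare edge.

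Let $Z$ be the set of inputs whose leaf tokens occur in $\gamma$. Then $f_{R_N}(Z)=1$, since a derivation of $o$ can be selected in $\gamma$. Moreover, $\mathrm{wt}(\gamma)\le y_i(p)$ for every $i\in Z$.

Every edge of $\gamma$ already occurs at least $k$ times in $\pi$, so further occurrences do not change the weight. Thus
$$\mathrm{wt}(\pi)=\mathrm{wt}(\pi)\,\mathrm{wt}(\gamma)^{k|Z|}\le\mathrm{wt}(\pi_1)\otimes\bigotimes_{i\in Z}y_i(p)^k\otimes\mathrm{wt}(\pi_2).$$
Finally, $\mathrm{wt}(\pi_1)\le A(s,p)$ and $\mathrm{wt}(\pi_2)\le A(p,t)$. This proves (4).

*The circuit.* Let $F$ be a monotone circuit for $z\wedge f_N$ of depth at most $d_f(n)+1$. Evaluate it over $\mathbb S$ on the elements $y_i(p)^k$.

Each of these elements equals its square, so exponents in the expansion of $F$ do not matter. After absorption, the remaining monomials are exactly the minimal true sets of $z\wedge f_N$. Hence $F$ computes the bracket in (4).

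The values $A$ and $y_i(p)^k$ have depth $O(\log^2n)$ by Lemma 4.5. The sum over $p$ adds depth $O(\log n)$. ∎

An additive term of order $\log^2n$ is unavoidable for infinite languages, by the lower bound of [7].

**Corollary 6.2.** *For every Datalog program $\Pi$ there are a basic chain program, with language $L$, and a constant $c$ such that, over every $\otimes$-idempotent $\mathbb S$ and for $n\geq 2$,*
$$D_\Pi^{\mathbb S}(n)\le D_L^{\mathbb S}(n^c)\qquad\text{and}\qquad D_L^{\mathbb S}(n)\le D_\Pi^{\mathbb S}(n)+O(\log^2n).$$

*Proof.* List all pairs of a domain size and a target fact over that domain, in order of domain size. Let $f_N$ be the Boolean provenance of the $N$-th pair.Naive evaluation shows that this is a uniform monotone family [6], and $d_f(n)\le D_\Pi^{\mathbb B}(n)\le d_f(n^{O(1)})$. The expansion argument at the end of the last proof gives $D_\Pi^{\mathbb S}=D_\Pi^{\mathbb B}$. Now apply Theorem 6.1. ∎

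### 6.2 Exact Depths over All Absorptive Semirings

**Theorem 6.3.** *Let $h$ be a nondecreasing positive integer function, computable in time polynomial in $n$, with $h(n)=\Omega(\log n)$ and $h(n^2)=O(h(n))$. Then some basic chain program has*
$$D_L^{\mathbb S}(n)=\Theta(h(n)\log n)$$
*over every $\mathbb S$. The upper bound is attained by circuits of polynomial size.*

*Proof.* Let $R_N$ run the generation problem for $h(N)+1$ steps. Its inputs are the $z_{ijl}$ and one further input $z$. Its gates are $G_{l,r}$ and $E_{i,j,r}$, with output $G_{N,h(N)+1}$. It has the rule $(G_{1,0},z,z)$ and, for $0\le r\le h(N)$, the rules
$$(G_{l,r+1},G_{l,r},G_{l,r}),\qquad(E_{i,j,r},G_{i,r},G_{j,r}),\qquad(G_{l,r+1},E_{i,j,r},z_{ijl}).$$
The height is $O(h(N))$. Lemma 4.5 gives circuits of polynomial size and depth $O(\log^2n+h(n)\log n)=O(h(n)\log n)$.

With $z$ true, $f_{R_N}$ accepts every assignment that contains a pyramid of height $h(N)$. It rejects every assignment that does not generate $N$. The assumption $h(n^2)=O(h(n))$ makes $h$ polylogarithmic, so Theorem 3.3 applies for large $N$.

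By Lemma 4.6, $D_L^{\mathbb S}(N^c)=\Omega(h(N)\log N)$ for some constant $c$. For $N=\lfloor n^{1/c}\rfloor$, the same assumption gives $h(N)=\Omega(h(n))$. ∎

### 6.3 What Small Proof Trees Imply

Table 1 summarizes the next two theorems. Over each semiring, exactly one of its two implications holds for all chain programs.

| Implication | Potent $\mathbb S$ | Non-potent $\mathbb S$ |
|---|---|---|
| Polynomial $\rho_L$ gives polylogarithmic depth | true | false |
| Polylogarithmic depth gives quasi-polynomial $\rho_L$ | false | true |

**Table 1.** Smallest proof trees and provenance depth.

**Theorem 6.4.** *Let $\mathbb S$ be $k$-potent.*

1. *Every chain program has $D_L^{\mathbb S}(n)=O\bigl(\log n\cdot\log(2+\rho_L(k|\Sigma|n^3))\bigr)$.*
2. *Some chain program, independent of $\mathbb S$, has $\rho_L(n)\ge2^{n^{\Omega(1)}}$ and circuits over $\mathbb S$ of polynomial size and depth $O(\log^2n)$.*

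*Proof.* For (1), let $\pi$ be an $L$-walk from $s$ to $t$. Let $e_1,\dots,e_b$ be its steps along rare edges, in order, so $b\le(k-1)|\Sigma|n^2$. Form a graph on $[n]\times\{0,\dots,b\}$. Each level has a copy of the non-rare edges of $\pi$, and a copy of $e_j$ leads from level $j-1$ to level $j$.

The walk $\pi$ lifts to an $L$-walk from $(s,0)$ to $(t,b)$. A shortest such walk projects to a walk $\pi'$ of length at most $\rho_L(k|\Sigma|n^3)$. It uses each rare edge exactly as often as $\pi$ does. All its other edges occur at least $k$ times in $\pi$. Hence $\mathrm{wt}(\pi')\ge\mathrm{wt}(\pi)$, and Theorem 3.2 gives the bound.

For (2), apply the construction of Theorem 6.1 to the constant functions $f_N=\mathbf 1$. The circuit $F$ is then a single variable, so the whole circuit has polynomial size and depth $O(\log^2n)$. The graph of Lemma 4.6 has $N^{O(1)}$ vertices and an $L$-walk from $p$ to $p$. Every such walk has at least $2^q\ge2^N$ rounds. ∎

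Since $\rho_L$ depends only on $L$, no other grammar for the language in part (2) has small proof trees either.

**Theorem 6.5.** *Suppose that $\mathbb S$ is not potent.*

1. *Every chain program has $2^{D_L^{\mathbb S}(n)}\ge\rho_L(n)$.*
2. *Some chain program, independent of $\mathbb S$, has $\rho_L(n)=O(n^3)$ and $D_L^{\mathbb S}(n)\ge n^{\Omega(1)}$.*

*Proof.* We first show that a circuit that is correct over $\mathbb S$ is correct over $\mathbb T$. For $a\in\mathbb S$, the map $e\mapsto a^e$, with $\infty\mapsto\mathbf 0$, is a homomorphism from $\mathbb T$ to $\mathbb S$. Suppose that on some tropical input the correct value is $E$ and the circuit outputs $e$. Then $a^e=a^E$ for all $a$.

If $E=\infty$, taking $a=\mathbf 1$ gives $e=\infty$. Otherwise, choose $a$ with $a^E\ne a^{E+1}$. Then $a^0>a^1>\dots>a^{E+1}$, which forces $e=E$.

It thus suffices to prove both lower bounds over $\mathbb T$. There, a circuit of depth $d$ computes a minimum of linear forms whose coefficients are nonnegative and sum to at most $2^d$. For (1), take a graph that attains $\rho_L(n)$. Give its edges the numerical weight $1$ and all other edges the weight $\infty$. The output is $\rho_L(n)$, so $\rho_L(n)\le2^d$.

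For (2), let $R_N$ have inputs $z_1,\dots,z_N$, and gates $G_i$ and $Q_{i,r}$ for $1\le r\le i\le N$. Write $Q_{i,0}=z_i$. The output is $G_1$, and the rules are
$$(Q_{i,r},Q_{i,r-1},Q_{i,r-1}),\qquad(G_i,Q_{i,i},Q_{i,i}),\qquad(G_i,Q_{i,i},G_{i+1})\ \text{ for }i<N.$$
The output has exactly $N$ derivations $\tau_1,\dots,\tau_N$. The tree $\tau_j$ has $O(2^j)$ nodes, and its monomial is
$$\mu_j=z_1^{2}\,z_2^{4}\cdots z_{j-1}^{2^{j-1}}\,z_j^{2^{j+1}}.$$

*The depth is large.* Put $C=2^{N+2}$. Give $z_i$ the tropical value $C^{N-i}$ for $i<N$, and give $z_N$ the value $0$ or $1$. For $j<N$, the value of $\mu_j$ exceeds that of $\mu_N$ by at least
$$2^jC^{N-j}-2^{N+2}C^{N-j-1}>0.$$
So $\mu_N$ attains the minimum in both cases. Raising $z_N$ from $0$ to $1$ therefore raises $P_{R_N}$ by $2^{N+1}$, and any circuit for $P_{R_N}$ has depth at least $N+1$. Lemma 4.6 gives $D_L^{\mathbb S}(n)\ge n^{\Omega(1)}$.

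*The rational index is small.* Suppose that a graph on $n$ vertices has an $L$-walk from $s$ to $t$. If it has an $\mathrm{Err}$-walk from $s$ to $t$, then it has one of length $O(n^2)$. Otherwise, by Lemma 4.5, it has a $K_N$-walk with $|u_N|<n$, in which some $\tau_j$ is selected. Let $i=\lceil\log_2(n+1)\rceil$.

Suppose that $j>i$. After the round selected for the rule of $G_i$, the walk has at least $2^i>n$ rounds carrying the leaf $z_i$. Two of them start at the same vertex. Repeat the closed walk between these starts $2^{i+2}$ times.

We can now select $\tau_i$. Keep all selections before the rule of $G_i$. Take $(G_i,Q_{i,i},Q_{i,i})$ from the round of that rule, and select both of its subtrees from the repetitions.

We may thus assume that $j\le i$, so that $\tau_j$ has $O(n)$ nodes. The words of $W_N^+$ in which $\tau_j$ can be selected are accepted by a nondeterministic automaton with $O(n)$ states per node. Its product with the graph has $O(n^3)$ states. A shortest accepting path in this product gives an $L$-walk of length $O(n^3)$. ∎

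Part (2) shows that the upper bound of [7] becomes false over $\mathbb T$ if its hypothesis is replaced by the original polynomial fringe property.

## 7 Related Work

***Parallel Evaluation of Datalog.*** The study of chain programs in $\mathsf{NC}$ goes back to [1, 21]. Koutris and Deep [16] study the sequential, fine-grained complexity of the same problems. Theorem 5.1 is in the spirit of Feder and Vardi [8], who showed that certain fragments of existential second-order logic contain an equivalent of every problem in $\mathsf{NP}$.

***Regular Realizability and the Rational Index.*** In formal language theory, $\mathrm{Reach}(L)$ is called the regular realizability problem with filter $L$. The closest precedent for Theorem 5.1 is due to Vyalyi [22]. He proved that these problems represent all complexities under disjunctive nondeterministic-logspace reductions when the filter may be an arbitrary language. Our filter is context-free, which is what makes it a Datalog program.

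For context-free filters, Rubtsov and Vyalyi [20] gave examples in $\mathsf{NL}$ and $\mathsf P$-complete examples, and raised the possibility of intermediate complexity. Pierre and Farinone [18] constructed context-free languages whose rational indices have intermediate growth.

***Techniques.*** Adjoining invalid computations to a language is a classical way to prove undecidability [2, 12, 13]. Evaluating polynomial-time computations with a pushdown store, by rereading the input, goes back to Cook [5]. Its connection with context-free reachability is developed in [4]. We combine these ideas to control the complexity of a program on every input graph.

***Provenance and Circuit Depth.*** Semiring provenance was introduced in [11], polynomial-size circuits for it in [6], and the study of their optimal depth in [7]. Recent work bounds the number of iterations of naive evaluation over stable semirings [9]. Our Boolean lower bound in Theorem 6.3 comes from [19]. The degree argument in Theorem 6.5(1) is standard for tropical circuits; see [14, 15] for that model.

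## 8 Conclusion

We have shown that chain programs realize every polynomial-time complexity, up to disjunction and $\mathsf{NL}$ reductions. Over potent semirings, they also realize the depth of every uniform monotone family, up to a polynomial change of input size and an additive $O(\log^2n)$. Classifying all chain programs is therefore as hard as classifying those problems and families.

Our grammars rely on ambiguity, since they guess whether to look for an error or to evaluate a circuit. The main open question is whether the dichotomy of [1] extends to unambiguous, deterministic or visibly pushdown languages. We also do not know whether Corollary 6.2 has an analogue over the tropical semiring.
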